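# Sharp Excursion Bounds for Dual Descent in Wireless Resource Allocation without Smoothness or Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic dual dynamics behind state-augmented resource allocation, and ask how high the dual optimality gap can climb before it falls below its initial value. Uslu, NaderiAlizadeh, Eisen and Ribeiro bounded such excursions for locally smooth and strongly convex dual functions. We remove both conditions and find the optimal exponent. Let the step size be $\eta$, the stochastic subgradients have norm at most $S$, the initial gap be $G_0\ge\eta S^2$, and the initial distance to the optimal multipliers be $R$. For any number of users, an excursion reaches level $\gamma$ with probability at most
$$37\,(SR/G_0)^2\exp\big(-2(\gamma-G_0)/(\eta S^2)\big).$$
A three-user example shows that the factor 2 in the exponent and the square in the prefactor are both sharp. The proof uses a potential that mixes the distances to all sublevel sets of the dual function. It also covers learned policies that maximize the Lagrangian only approximately, and gives a sharp exponential tail for the fraction of time spent at large gaps.

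## I. Introduction

Many wireless resource allocation problems maximize a utility under constraints on long-term user performance. Dual gradient descent (DGD) solves them by pricing each constraint and adjusting the prices with the observed slacks [2]. State-augmented methods feed these prices to a policy trained offline [3], [4]. With a constant step size the prices keep fluctuating, so the benefit of a good initialization depends on how far they later stray.

Exponential bounds on these fluctuations usually come from a drift condition in the manner of Hajek [5]. Huang and Neely [6] obtain the drift from local growth of the dual function, and Law, Walton and Yang [7] from sharpness. The closest work to ours is by Uslu et al. [1, Thm. 2], who build on Eksin and Ribeiro [8]. They assume that the dual function is $\ell$-smooth and $m$-strongly convex wherever its gap lies between $G_{\min}=\eta S^2\ell/(4m)$ and some $G_{\max}$. For an excursion from $G_0=(1+\rho)G_{\min}$, they bound the probability of reaching $\gamma\le G_{\max}$ by
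$$e^{-\beta_0(\gamma-G_0)},\qquad \beta_0=\frac{\rho\ell}{S^2(1+\rho^2\eta^2\ell^2/4)}.\tag{1}$$
Beyond $G_{\max}$ they use a Markov-type bound.

A second line of work bounds the gap at a prescribed iteration without growth conditions [9]–[12]. A union bound over the estimates of Liu and Zhou [11] limits the rise of the gap in $K$ iterations to $O(\eta S^2\log K\log(K/\delta))$, with probability $1-\delta$. The order $\log(K/\delta)$ follows from Li, Chen and Wang [13] for smooth unconstrained problems. It also follows from Cesari and Colomboni [14] for i.i.d. convex sample losses, with constants polynomial in the dimension. These estimates concern deterministic times and do not identify the tail exponent. Moreover, Beretta et al. [15] show that the worst-case expected gap at iteration $k$ is at least of order $\eta S^2\log k/\log\log k$, already in dimension two. Worst-case bounds at fixed times therefore cannot give a tail bound free of the horizon.

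In this paper, we prove an excursion bound for every convex dual function (Theorem 1). Its exponent $2/(\eta S^2)$ holds at all levels. It is always at least $2\beta_0$, and exceeds $\beta_0$ by a factor of order $1/\eta$ for fixed $\rho$ and $\ell$. A lower bound (Theorem 2) then identifies the worst-case height of an excursion at confidence $1-\delta$, including the leading constant:
$$(1+o(1))\,\frac{\eta S^2}{2}\log\frac{(SR/G_0)^2}{\delta}.$$
We also show that the long-run expected fraction of iterations with gap at least $\gamma$ is at most $e^{3}e^{-2\gamma/(\eta S^2)}$. This is optimal up to the factor $e^3$.

Some ingredients of the proof are known. Comparing iterates with non-optimal points goes back at least to [9], and Yang and Lin [16] use projections onto a sublevel set. Enlarging a sublevel set by one step length appears in the one-dimensional analysis of [15]. The step we believe to be new is to integrate over all levels with an exponential weight, which makes the drift telescope.

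Section II sets up the problem. Section III states the upper bounds, and Section IV shows that they are sharp. Section V concludes, and the Appendices contain the proofs.

## II. Wireless Resource Allocation Problem

### A. Network Setup and Dual Problem

Fix a network configuration with $N$ users, and let $\mathcal P$ be the set of allocations available to the policy class. An allocation $p$ has ergodic utility $f_0(p)$ and ergodic constraint slacks $\mathbf f(p)\in\mathbb R^N$. The problem of maximizing $f_0$ subject to $\mathbf f\ge0$ has Lagrangian and dual function
$$\mathcal L(p,\lambda)=f_0(p)+\lambda^\top\mathbf f(p),\qquad g(\lambda)=\sup_{p\in\mathcal P}\mathcal L(p,\lambda),\qquad\lambda\in\mathbb R^N_+ .$$
The function $g$ is convex and lower semicontinuous. We assume that it is finite and attains its minimum $D^\star$. Attainment is automatic if some allocation is strictly feasible.

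**Remark 1.** If $\mathcal P$ is finite, as in link scheduling, then $g$ is piecewise linear. Such problems fall outside the hypotheses of (1), but are covered below.

### B. Dual Gradient Descent (DGD) Algorithm

At iteration $k$, the network executes an allocation $p_k$, observes an estimate $\hat s_k$ of $\mathbf f(p_k)$, and sets
$$\lambda_{k+1}=[\lambda_k-\eta\hat s_k]_+ .\tag{2}$$
In DGD, $p_k$ maximizes $\mathcal L(\cdot,\lambda_k)$. In the state-augmented algorithm, it is the output of a trained model with input $\lambda_k$.

Let $\mathcal F_k$ be the history before $\hat s_k$ is observed, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The optimality gap is $G_k=g(\lambda_k)-D^\star$, and $R$ is the distance from $\lambda_0$ to the set of minimizers. Norms are Euclidean. We take $\lambda_0$ deterministic. By conditioning, the results also apply to the dynamics restarted at any finite stopping time.

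## III. Convergence and Excursion

### A. Preliminaries

**Assumption 1 (Approximate subgradients).** There is $\epsilon\ge0$ such that, almost surely, $s_k=\mathbb E_k\hat s_k$ satisfies
$$g(y)\ge g(\lambda_k)+s_k^\top(y-\lambda_k)-\epsilon\qquad\text{for all }y\in\mathbb R_+^N,\ k\ge0 .$$

**Assumption 2 (Bounded slacks).** Almost surely, $\|\hat s_k\|\le S$ for all $k$.

Assumption 1 holds if $\hat s_k$ is conditionally unbiased for $\mathbf f(p_k)$ and $\mathcal L(p_k,\lambda_k)\ge g(\lambda_k)-\epsilon$, because $g(y)\ge\mathcal L(p_k,y)$. Thus $\epsilon=0$ is the DGD setting of [1], while $\epsilon>0$ admits learned policies. Although [1] postulates only a second moment bound, the proof of (1) also uses Assumption 2, to bound the increments. Proposition 3 relaxes it.

Our bounds are expressed through the usual near-optimality radius
$$\Delta=\frac{\eta S^2}{2}+\epsilon .$$
Dividing $\lambda$ by $\eta S$, the slacks by $S$, and $g,\epsilon$ by $\eta S^2$ reduces (2) to the case $\eta=S=1$. The rest of this subsection uses these *normalized units*, with $\beta=1/\Delta$. In these units,
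$$\beta\le2,\qquad 1+\epsilon\le2\Delta.\tag{3}$$

**Definition 1 (Level-set potential).** Fix a base value $b\ge D^\star$ and a cap $H\ge0$. For $h\ge0$, let $d_h(\lambda)$ be the distance from $\lambda$ to the nonempty closed convex set $\{y\in\mathbb R^N_+:g(y)\le b+h\}$. With $\psi(r)=(r-1)_+^2$, define
$$W(\lambda)=\psi(d_0(\lambda))+\beta\int_0^He^{\beta h}\,\psi(d_h(\lambda))\,dh,\tag{4}$$
and write $u_k=g(\lambda_k)-b$.

The first lemma describes a single level. For $r>0$, set
$$A(r)=r^2+(r-2)_+^2-2(r-1)_+^2,\qquad B(r)=\frac{r^2-(r-2)_+^2}{2r}.$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. For $h\ge0$, put $v=u_k-h$ and $r=d_h(\lambda_k)$. If $v\le0$, then $\psi(d_h(\lambda_{k+1}))=0$. If $v>0$, then $r>0$, $r\ge v-\epsilon$, and*
$$\mathbb E_k\psi(d_h(\lambda_{k+1}))\le\psi(r)+\tfrac12A(r)-(v-\epsilon)B(r).$$

*Proof.* See Appendix A.

Levels just below the current value can have positive drift, while deeper levels have negative drift. The weight in (4) balances the two.

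**Lemma 2.** *Under Assumptions 1 and 2,*
$$\mathbb E_kW(\lambda_{k+1})\le W(\lambda_k)+2\Delta-2e^{\beta H}(u_k-H-1-\epsilon)_+ .\tag{5}$$

*Proof.* See Appendix B.

Thus $W$ gains at most a constant per step in expectation, although it is exponentially large at large gaps. We now return to the original units.

### B. Ergodic Tail of the Optimality Gaps

**Proposition 1.** *Under Assumptions 1 and 2, for all $K\ge1$ and $\gamma\ge0$,*
$$\frac1K\sum_{k=0}^{K-1}\mathbb P[G_k\ge\gamma]\le e^{3-\gamma/\Delta}+\frac{R^2}{2\eta\Delta K}.\tag{6}$$

*Proof.* See Appendix C.

The classical estimate behind [1, Prop. 1] bounds the mean of the time-averaged gap by $\Delta+R^2/(2\eta K)$. Proposition 1 shows that $\Delta$ is also the scale of an exponential tail. There is no dependence on $N$ and no logarithm of $K$.

### C. Worst Iterates up to a Stopping Time

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\tau\ge1$ be a stopping time with finite mean. For all $x\ge0$,*
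$$\mathbb P\Big[\max_{0\le k\le\tau}G_k\ge G_0+x\Big]\le37\,\mathbb E[\tau]\,e^{-x/\Delta}.\tag{7}$$

*Proof.* See Appendix D.

Taking $\tau=K$ shows that, with probability at least $1-\delta$,
$$\max_{0\le k\le K}G_k\le G_0+\Big(\frac{\eta S^2}2+\epsilon\Big)\log\frac{37K}{\delta}.\tag{8}$$
A warm start, such as the dual regression of [1], therefore keeps its quality over the whole horizon up to this logarithmic term.

Rates under Rayleigh fading are unbounded but have exponential moments. The next result covers such slacks. Write $\varphi(z)=e^z-1-z$.

**Proposition 3.** *Let Assumption 1 hold, and let $g$ be $M$-Lipschitz with $M>0$. Suppose that $\beta>0$ satisfies, almost surely for all $k$,*
$$\mathbb E_k\,\varphi(\beta\eta M\|\hat s_k\|)\le\beta\eta M^2(1-\beta\epsilon).\tag{9}$$
*Then, for $x>0$, the probability in (7) is at most $\beta\eta M^2\,\mathbb E[\tau]/\varphi(\beta x)$. If $\mathbb E_k\|\hat s_k\|^j\le\frac{j!}2S^2\zeta^{j-2}$ for all integers $j\ge2$, then (9) holds with $1/\beta=\Delta+\eta M\zeta$.*

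*Proof.* See Appendix E.

### D. Excursions of Dual Function Iterates

We use the notion of excursion from [1].

**Definition 2 (Excursion).** The excursion from $\lambda_0$ has length $L=\min\{l>0:G_l<G_0\}$ and worst gap $G_0^\dagger=\max_{0\le l\le L}G_l$.

**Theorem 1 (Excursion Bound for Arbitrary Dual Functions).** *Let Assumptions 1 and 2 hold, and let $G_0>\Delta$. Then, for every $\gamma\ge G_0$,*
$$\mathbb P[G_0^\dagger\ge\gamma]\le37\,\mathbb E[L]\,e^{-(\gamma-G_0)/\Delta},\qquad
\mathbb E[L]\le\begin{cases}\dfrac{R^2}{2\eta(G_0-\Delta)},&G_0<2\Delta,\\[2ex]\dfrac{2\Delta R^2}{\eta G_0^2},&G_0\ge2\Delta.\end{cases}\tag{10}$$
*In particular, if $\epsilon=0$ and $G_0\ge\eta S^2$, then*
$$\mathbb P[G_0^\dagger\ge\gamma]\le37\Big(\frac{SR}{G_0}\Big)^2\exp\Big(-\frac{2(\gamma-G_0)}{\eta S^2}\Big).\tag{11}$$

*Proof.* See Appendix F.

The shape of $g$ enters (11) only through $\chi=SR/G_0$, which does not depend on the step size. To compare with (1), note that $1+t^2/4\ge\max\{1,t\}$. This gives $\beta_0\le\min\{\rho\ell/S^2,\,1/(\eta S^2)\}$.

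## IV. Optimality of the Excursion Bound

The bounds above are nearly attained by linear dual functions with a two-state channel.

**Theorem 2 (Lower Bounds).** *Fix $\eta,S>0$. Each statement below is realized by a strictly feasible problem with a linear dual function and i.i.d. slacks satisfying Assumptions 1 and 2 with $\epsilon=0$.*

*(i) Let $G_0\ge\eta S^2$, $x\ge1$ and $\chi\ge\sqrt{6000\,x^3}$. There is an instance with $N=3$, initial gap $G_0$ and $SR/G_0=\chi$ such that*
$$\mathbb P[G_0^\dagger\ge G_0+x\eta S^2]\ge1-\exp\big(-c\,\chi^2x^{-3}e^{-2x}\big),\tag{12}$$
*where $c>0$ is an absolute constant.*

*(ii) For each $\gamma>0$, there are instances with $N=1$ for which the limit as $K\to\infty$ of the left side of (6) is arbitrarily close to $e^{-2\gamma/(\eta S^2)}$.*

*Proof.* See Appendix G.

Taking $\chi^2=6000x^3$ in (12) rules out any exponent above $2/(\eta S^2)$ with a prefactor polynomial in $\chi$. Taking $x=\log\chi$ rules out any power of $\chi$ below 2 in (11).

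More precisely, let $\chi\to\infty$ with $\delta\le1/2$ and $\log(1/\delta)=o(\chi^{2/3})$. For $x=\frac12\log(\chi^2/\delta)-2\log\log(\chi^2/\delta)$, the right side of (12) eventually exceeds $\delta$. Together with (11), this shows that the worst-case $(1-\delta)$-quantile of $G^\dagger_0-G_0$ is
$$\frac{\eta S^2}{2}\Big(\log\frac{\chi^2}\delta+O\Big(\log\log\frac{\chi^2}{\delta}\Big)\Big).$$
The construction uses fewer than $\chi^2$ iterations, so the leading constant in (8) is also sharp when $\epsilon=0$.

**Remark 2.** Smoothness and strong convexity do not remove the prefactor. Appendix G perturbs the instance in (i) so that $g$ is $m$-smooth and $m$-strongly convex on any prescribed sublevel set, for some $m>0$. The bound (12) persists, and the first step surely raises the gap by at least a fixed positive amount. A bound with unit prefactor, such as (1), therefore needs a further hypothesis. The derivation in [1] uses $\lambda_{k+1}-\lambda_k=-\eta\hat s_k$, which treats the projection as inactive.

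**Remark 3.** In that projection-free regime, a routine argument keeps the unit prefactor. Let $\epsilon=0$, and suppose as in [1] that
$$G_{k+1}\le G_k-\eta s_k^\top\hat s_k+\ell\eta^2S^2/2,\qquad\|s_k\|^2\ge(1+\rho)\ell\eta S^2/2$$
until the excursion ends or reaches $\gamma$. For $\theta=2\rho/((1+\rho)\eta S^2)$, Hoeffding's lemma gives
$$\log\mathbb E_ke^{\theta(G_{k+1}-G_k)}\le\theta\eta\big(\ell\eta S^2/2-\|s_k\|^2/(1+\rho)\big)\le0.$$
Optional stopping yields the bound $e^{-\theta(\gamma-G_0)}$. Here $\theta\ge\beta_0$, because $\|s_k\|\le S$ forces $(1+\rho)\ell\eta\le2$.

## V. Conclusion

We showed that convexity alone gives the excursions of dual descent an exponential tail with scale $\eta S^2/2+\epsilon$, for any number of users. For exact Lagrangian maximizers, the exponent and the power in the prefactor are optimal. The upper and lower probability bounds still differ by the factor $x^3$ in (12), and we make no optimality claim for $\epsilon>0$. Fading that is correlated across update windows is covered only when Assumption 1 still holds.

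## Appendix A: Proof of Lemma 1

Appendices A–D use normalized units. We take $\mathbb E_k$ with respect to a regular conditional law of $\hat s_k$, so the inequalities hold for all levels simultaneously.

If $v\le0$, then $\lambda_k$ lies in the sublevel set. Hence $d_h(\lambda_{k+1})\le\|\lambda_{k+1}-\lambda_k\|\le1$, and $\psi$ vanishes on $[0,1]$.

Let $v>0$, and let $y$ be the projection of $\lambda_k$ onto the sublevel set. Then $r=\|\lambda_k-y\|>0$. Put $Z=\hat s_k^\top(\lambda_k-y)/r\in[-1,1]$. Assumption 1 gives
$$r\,\mathbb E_kZ\ge g(\lambda_k)-g(y)-\epsilon\ge v-\epsilon,\tag{13}$$
and in particular $r\ge v-\epsilon$. Since the projection in (2) is nonexpansive,
$$d_h(\lambda_{k+1})^2\le r^2-2rZ+1=\tfrac{1-Z}2(r+1)^2+\tfrac{1+Z}2(r-1)^2 .$$
The map $t\mapsto\psi(\sqrt t)$ has derivative $(1-t^{-1/2})_+$, so it is nondecreasing and convex. Also $\psi(r+1)=r^2$ and $\psi(|r-1|)=(r-2)_+^2$. Therefore
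$$\psi(d_h(\lambda_{k+1}))\le\tfrac{1-Z}2r^2+\tfrac{1+Z}2(r-2)_+^2=\psi(r)+\tfrac12A(r)-rZB(r).$$
Take expectations and use (13) and $B\ge0$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: scalar inequalities.* Let $q(r)=r^{-1}\int_0^rA(t)\,dt$. Direct computation gives:

| | $0<r\le1$ | $1\le r\le2$ | $r\ge2$ |
|---|---|---|---|
| $A(r)$ | $r^2$ | $2-(2-r)^2$ | $2$ |
| $rq(r)$ | $r^3/3$ | $2(r-1)+(2-r)^3/3$ | $2(r-1)$ |
| $rB(r)$ | $r^2/2$ | $2(r-1)+(2-r)^2/2$ | $2(r-1)$ |

The function $A$ is nondecreasing, and hence so is its running mean $q$. The function $B$ equals $r/2$ on $(0,2]$ and $2-2/r$ afterwards, so it is nondecreasing too. Both $q$ and $B$ are continuously differentiable, and
$$0\le q\le B\le2,\qquad A\le2,\qquad q+rq'=A,\qquad rq(r)\ge2(r-1)_+ .\tag{14}$$

*Step 2: convexity across levels.* Write $u=u_k$. If $u\le0$, Lemma 1 gives $W(\lambda_{k+1})=0$, and (5) holds. Assume $u>0$, and define $r(v)=d_{u-v}(\lambda_k)$ for $v\in[0,u]$.

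This function is nondecreasing, with $r(0)=0$ and $r(v)>0$ for $v>0$. It is also convex. Indeed, let $y_1,y_2$ attain $r(v_1),r(v_2)$, and let $t\in[0,1]$. The point $ty_1+(1-t)y_2$ has dual value at most $g(\lambda_k)-tv_1-(1-t)v_2$, and lies within $tr(v_1)+(1-t)r(v_2)$ of $\lambda_k$. Consequently, $r$ is locally Lipschitz on $(0,u)$ and
$$v\,r'(v)\ge r(v)\quad\text{for almost every }v.\tag{15}$$

*Step 3: telescoping.* Evaluate $A,B,q$ and their derivatives at $r(v)$, and set
$$J(v)=\tfrac12A+\epsilon B-vB,\qquad\Phi(v)=v\big(\tfrac12q+\epsilon B\big),\qquad\Phi(0)=0 .$$
By Lemma 1, $J(v)$ bounds the drift at level $h=u-v$, and levels $h\ge u$ have zero drift. Since $\beta(\frac12+\epsilon)=1$ and $q\le B$,
$$vq\le\beta\Phi(v)\le vB .\tag{16}$$
By (14), (15) and $q',B'\ge0$, almost everywhere
$$\Phi'=\tfrac12q+\epsilon B+vr'\big(\tfrac12q'+\epsilon B'\big)\ge\tfrac12(q+rq')+\epsilon B=\tfrac12A+\epsilon B .$$
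Hence $J\le\Phi'-\beta\Phi$.

Let $v_0=(u-H)_+$. The function $\Phi$ is locally Lipschitz on $(0,u)$ and nondecreasing on $[0,u]$. Integrating over compact subintervals of $(v_0,u)$ and passing to the limit gives
$$\int_{v_0}^ue^{\beta(u-v)}J(v)\,dv\le\Phi(u)-e^{\beta(u-v_0)}\Phi(v_0).$$
Including the first term of (4), we obtain
$$\mathbb E_kW(\lambda_{k+1})-W(\lambda_k)\le J(u)+\beta\Phi(u)-e^{\beta(u-v_0)}\beta\Phi(v_0).$$
By (16) and (14), $J(u)+\beta\Phi(u)\le\frac12A+\epsilon B\le1+2\epsilon=2\Delta$. Since $\Phi\ge0$, this proves (5) when $v_0\le1+\epsilon$.

If $v_0>1+\epsilon$, then $u-v_0=H$, and Lemma 1 gives $r(v_0)\ge v_0-\epsilon$. Therefore
$$\beta\Phi(v_0)\ge v_0\,q(r(v_0))\ge(v_0-\epsilon)\,q(v_0-\epsilon)\ge2(v_0-1-\epsilon),$$
which again gives (5). ∎

## Appendix C: Proof of Proposition 1

The claim is trivial for $\gamma<3\Delta$. Otherwise take $b=D^\star$ and $H=\gamma-3\Delta$. Then $u_k=G_k$. Since $d_h(\lambda_0)\le R$, we have $W(\lambda_0)\le e^{\beta H}R^2$. Each $W(\lambda_k)$ is bounded, because $\|\lambda_k-\lambda_0\|\le k$. Summing (5) and using $W\ge0$ gives
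$$2e^{\beta H}\sum_{k=0}^{K-1}\mathbb E(G_k-H-1-\epsilon)_+\le2\Delta K+e^{\beta H}R^2 .$$
By (3), the positive part is at least $\Delta$ on $\{G_k\ge\gamma\}$. Dividing by $2e^{\beta H}\Delta K$ yields (6). ∎

## Appendix D: Proof of Proposition 2

Since $\tau\ge1$, we may assume $e^{\beta x}>37$. Take $b=g(\lambda_0)$ and $H=x-1-\epsilon$. Then $W(\lambda_0)=0$, and (3) gives $e^{\beta H}\ge e^{\beta x-2}>5$. In particular, $H>0$.

Integration by parts shows that, for all $t\ge0$,
$$t^2+\beta\int_0^te^{\beta h}(t-h)^2\,dh=\frac{2\varphi(\beta t)}{\beta^2}.\tag{17}$$
If $u_k\ge x$, Lemma 1 gives $d_h(\lambda_k)-1\ge H-h$ for all $h\in[0,H]$. Hence $W(\lambda_k)\ge2\varphi(\beta H)/\beta^2$.

Let $\sigma=\min\{k:u_k\ge x\}$. By Lemma 2, $W(\lambda_k)-2\Delta k$ is a supermartingale. Stopping it at $\sigma\wedge\tau\wedge n$ gives
$$\frac{2\varphi(\beta H)}{\beta^2}\,\mathbb P[\sigma\le\tau\wedge n]\le2\Delta\,\mathbb E[\tau].$$
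Letting $n\to\infty$ and using $\beta\le2$, we get $\mathbb P[\sigma\le\tau]\le2\,\mathbb E[\tau]/\varphi(\beta H)$.

The function $e^{-z}\varphi(z)=1-(1+z)e^{-z}$ increases on $[0,\infty)$ and exceeds $2/5$ at $z=\log5$. Thus
$$\mathbb P[\sigma\le\tau]\le5\,\mathbb E[\tau]e^{-\beta H}\le5e^2\,\mathbb E[\tau]e^{-\beta x},$$
and $5e^2<37$. ∎

## Appendix E: Proof of Proposition 3

Rescale so that $\eta=M=1$. Put $m_2=\mathbb E_k\|\hat s_k\|^2$ and $I=2\beta^{-2}\mathbb E_k\varphi(\beta\|\hat s_k\|)$. Condition (9) reads $I+2\epsilon\le2/\beta$. Use the potential (4) with this $\beta$, with $\psi(r)=r^2$, and with $b=g(\lambda_0)$ and $H=x$. It is integrable along the iterates, since $m_2\le I$.

Let $u=u_k<H$. For levels $h\le u$, expanding the squared distance to the projection of $\lambda_k$ bounds the drift of $d_h^2$ by $m_2+2\epsilon-2(u-h)$. For levels $h\ge u$, every point of $\mathbb R^N_+$ within $h-u$ of $\lambda_k$ lies in the sublevel set, so
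$$d_h(\lambda_{k+1})\le\big(\|\hat s_k\|-(h-u)\big)_+ .$$
If $u<0$, this and (17) give $\mathbb E_kW(\lambda_{k+1})\le I\le2/\beta$. If $u\ge0$, integrating the two estimates and using (17) bounds the drift of $W$ by
$$(m_2+2\epsilon)e^{\beta u}-\frac{2(e^{\beta u}-1)}\beta+e^{\beta u}(I-m_2)\le\frac2\beta .$$
When $u_k\ge H$, Lipschitz continuity gives $d_h(\lambda_k)\ge H-h$, so $W(\lambda_k)\ge2\varphi(\beta x)/\beta^2$. Stopping as in Appendix D proves the first claim.

In the original units, the moment condition bounds the left side of (9) by $(\beta\eta MS)^2/(2(1-\beta\eta M\zeta))$. This is at most the right side of (9), because
$$(1-\beta\eta M\zeta)(1-\beta\epsilon)\ge1-\beta\eta M\zeta-\beta\epsilon=\beta\eta S^2/2 .\qquad∎$$

## Appendix F: Proof of Theorem 1

Let $\lambda^\star$ be a minimizer at distance $R$ from $\lambda_0$. For $t\in(\Delta/G_0,1]$, put $y=\lambda_0+t(\lambda^\star-\lambda_0)$. Convexity gives $g(y)\le g(\lambda_0)-tG_0$. On $\{k<L\}$ we have $g(\lambda_k)\ge g(\lambda_0)$, and so
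$$\begin{aligned}\mathbb E_k\|\lambda_{k+1}-y\|^2&\le\|\lambda_k-y\|^2-2\eta\big(g(\lambda_k)-g(y)-\epsilon\big)+\eta^2S^2\\&\le\|\lambda_k-y\|^2-2\eta(tG_0-\Delta).\end{aligned}$$
Stopping at $L\wedge n$ and letting $n\to\infty$ gives
$$\mathbb E[L]\le\frac{t^2R^2}{2\eta(tG_0-\Delta)}.$$
The choice $t=\min\{1,2\Delta/G_0\}$ yields the bounds on $\mathbb E[L]$ in (10). Proposition 2 with $\tau=L$ gives the probability bound. For $\epsilon=0$ we have $2\Delta=\eta S^2$, and (11) follows. ∎

## Appendix G: Proof of Theorem 2

Normalize $\eta=S=1$. Let $\xi_k\in\{-1,1\}$ be i.i.d. with mean $\mu\in(0,1)$. Put $\varrho=(1-\mu)/(1+\mu)$, and define $Q_0=0$ and $Q_{k+1}=(Q_k-\xi_k)_+$.

Both instances have a single allocation, with zero utility and a mean slack vector $s$ whose entries are positive. They are therefore strictly feasible, with $g(\lambda)=s^\top\lambda$ and unique minimizer $0$.

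*Part (ii).* Take $\hat s_k=\xi_k$ and $\lambda_0=0$, so that $G_k=\mu Q_k$. The chain $Q_k$ is ergodic, and its stationary law gives mass $\varrho^n$ to $[n,\infty)$ for integers $n\ge0$. The limit in question is $\varrho^{\lceil\gamma/\mu\rceil}$, which tends to $e^{-2\gamma}$ as $\mu\to0$.

*Part (i).* Set $\mu=1/(5\sqrt x)\le1/5$ and $a=\sqrt{1-10\mu^2}$, so that $a^2\ge3/5$. Take
$$\hat s_k=\big(a\xi_k,\ \mu(1-2\xi_k),\ 1/\chi\big),\qquad\lambda_0=(0,0,\chi G_0).$$
Then $\|\hat s_k\|^2\le1-\mu^2+\chi^{-2}<1$ and $s=(a\mu,\ \mu(1-2\mu),\ 1/\chi)$. The initial gap is $G_0$, and $R=\chi G_0$. The first multiplier equals $aQ_k$.

We first show that the excursion is long. Let $T=\lfloor\mu^2\chi^2/2\rfloor$. Up to time $T$, the third multiplier contributes at least $G_0-\mu^2/2$ to the gap. After a step with $\xi_k=-1$, the first contributes at least $a^2\mu\ge\frac35\mu^2$. After a step with $\xi_k=1$, the second contributes at least $\mu^2(1-2\mu)\ge\frac35\mu^2$. Hence, on every sample path,
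$$G_k-G_0\ge\max\{\mu^2/10,\ a^2\mu Q_k-\mu^2/2\},\qquad1\le k\le T.\tag{18}$$
In particular, $L>T$. With $n=\lceil x/(a^2\mu)\rceil+1$, the event $Q_k\ge n$ for some $k\le T$ implies $G_k-G_0>x$.

Next, divide the first $T$ steps into blocks of length $w=\lceil2n/\mu\rceil$. We have $n/\mu\le\frac{125}3x^2+10\sqrt x\le52x^2$, so $w\le105x^2$. The number of full blocks is at least
$$\Big\lfloor\frac{\chi^2}{5250x^3}\Big\rfloor\ge\frac{\chi^2}{10500x^3}.$$
If the partial sums of $-\xi_k$ within a block reach $n$, then so does $Q_k$.

To bound the probability of this event, we use the classical change of measure that reverses the drift. A path that first reaches $n$ at a given time has probability $\varrho^n$ times its probability under the reversed law. Under that law the hitting time has mean $n/\mu$, so it is at most $w$ with probability at least $1/2$. The blocks therefore succeed independently, each with probability at least $\varrho^n/2$.

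Finally, $\log(1/\varrho)\le2\mu/(1-\mu^2)$ gives
$$n\log\frac1\varrho\le\frac{2x}{1-11\mu^2}+\frac{4\mu}{1-\mu^2}\le2x+\frac{11}7+\frac56<2x+3 .$$
This proves (12) with $c=e^{-3}/21000$. ∎

*The perturbation in Remark 2.* Allow allocations $p\in\mathbb R^3$ with $\|p\|\le\alpha$, utility $-\|p\|^2/(2m)$ and observed slack $\hat s_k+p$. For small $\alpha$, Assumption 2 still holds. The dual function increases by at most $\alpha\|\lambda\|$ and keeps its minimizer, so $SR/G_0$ does not increase.

By nonexpansiveness, the first $T$ iterates move by at most $T\alpha$, uniformly in $m$. Thus (18) holds with an error that vanishes as $\alpha\to0$. Both consequences drawn from (18) had strictly positive margins, so they persist for small $\alpha$.

The new dual function equals $s^\top\lambda+\frac m2\|\lambda\|^2$ on $\{\|\lambda\|\le\alpha/m\}$. Since it is everywhere at least $s^\top\lambda$, this ball contains any prescribed sublevel set once $m$ is small enough. ∎
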